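\documentclass[11pt,a4paper,DIV=12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\excond}[2]{\mathbf{E}\left[#1 \,\middle|\, #2\right]}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of a de Jong type bound for conditionally independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider a finite sum, of variance one, of degenerate kernels of order at
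  most $m$ in random variables which are independent given a latent variable.
  For kernels which are products of bounded factors, Decreusefond and Vuong
  used Malliavin calculus to bound its Wasserstein distance to the Gaussian
  law. We prove their theorem in less than a page, from Stein's equation, one
  Taylor expansion and the Cauchy--Schwarz inequality. The proof works for all
  degenerate kernels with finite fourth moments, and it replaces a constant of
  order $m^{5/2}$ by $\sqrt{2/\pi}+\sqrt m$. The same Taylor expansion gives
  their rate for conditionally centred subhypergraph counts in a random
  $3$-uniform hypergraph with a latent Erd\H{o}s--R\'enyi graph, without any
  chaos decomposition.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Theorems of de Jong type deduce the asymptotic normality of a sum of degenerate
kernels from conditions on moments of order four. For independent random
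variables, they originate in \cite{dJ90,dJ96}. Rates were obtained with
exchangeable pairs in \cite{DP17} and, for kernels of several orders, with chaos
expansions in \cite{PS20}. A version for infinitely many variables is proved in
\cite{Do26}.

Decreusefond and Vuong \cite{DV26} study variables which are independent only
given a latent variable $Z$. For kernels of product form, their Theorem~3.9
bounds the Wasserstein distance to the Gaussian law by two terms. One measures
the fluctuations of the conditional variance and the other is the square root of
a sum over connected quadruples of index sets. The proof goes through a
conditional Malliavin structure. It uses the inverse of the number operator, the
carr\'e du champ with its integration by parts formula, a pseudo chain rule, and
a variance estimate for each pair of chaoses. The carr\'e du champ resamples one
coordinate at a time. This creates partial conditional expectations of products
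of kernels, and the product form is used to compute them.

We show that all these tools can be dispensed with. Instead of resampling a
coordinate, we delete the kernels which contain it. Instead of inverting an
operator, we assign each kernel to its largest index. After one Taylor
expansion, both error terms are controlled by plain mixed moments of four
kernels. Kernels of different orders are handled together, and their form plays
no role as long as they have finite fourth moments (Theorem~\ref{thm:main}).
The theorem of \cite{DV26} is a special case, which we get with a smaller
constant (Corollary~\ref{cor:product}). The only result of Stein's method that
we quote is the classical bound on the solution of Stein's equation.

The application of this theorem in \cite[Theorem~4.3]{DV26} concerns the copies
of a fixed $3$-uniform hypergraph without isolated vertices, in a random
hypergraph whose hyperedges are drawn among the triangles of a latent
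Erd\H{o}s--R\'enyi graph. There, the conditionally centred count is expanded
into chaoses, and the connected sum and the conditional variance of each chaos
are estimated in turn. We obtain the same rate, in the same range of parameters,
by deleting copies instead of kernels (Theorem~\ref{thm:hypergraph}). The count
is never expanded, and the latent term comes out of an exact covariance formula.
We do not revisit the other results of \cite{DV26}, namely the Malliavin
structure itself and the consequences drawn there from \cite{Do26,MNS24}.

The ingredients of our proofs are classical. Deleting the terms which depend on
a given summand goes back to Stein \cite{St72}. Barbour, Karo\'nski and
Ruci\'nski \cite{BKR89} applied this idea to subgraph counts, and
Section~\ref{sec:appli} adapts their approach to the latent graph.
Lemma~\ref{lem:stein} is a form of the basic bound for Stein couplings of Chen
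and R\"ollin \cite[Corollary~2.2]{CR10}. Grouping kernels by their largest index
is the martingale decomposition used by de Jong. For independent variables, the
random variable $T$ in the proof of Theorem~\ref{thm:main} also appears in the
covariance identity of Decreusefond and Halconruy \cite{DH19} and in the abstract
Wasserstein bound of Dung \cite[Theorem~3.1]{Du18}, which is the closest earlier
argument. Our contribution is to observe that this decomposition, combined with
deletion, leads directly to the sum over connected quadruples.

Section~\ref{sec:setting} fixes the notation. The de Jong type bound is proved
in Section~\ref{sec:normal}, and Section~\ref{sec:appli} treats random
hypergraphs.

\section{Setting}
\label{sec:setting}

Let $(X_a,\,a\in A)$ be random variables which are conditionally independent
given a random variable $Z$. All our sums involve finitely many of them, so we
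take $A$ finite and fix a total order on it. For $I\subset A$ and $a\in A$, put
\begin{equation*}
  \mathcal{G}_I := \sigma(Z,\ X_b,\ b\in I)
  \quad\text{and}\quad
  \mathcal{G}^a := \mathcal{G}_{A\setminus\{a\}}.
\end{equation*}

\begin{definition}[Degenerate kernels]
  Let $I\subset A$ be nonempty. A degenerate kernel with index set $I$ is a
  $\mathcal{G}_I$-measurable random variable $W_I\in L^4$ such that
  $\excond{W_I}{\mathcal{G}^a}=0$ for all $a\in I$.
\end{definition}

We fix $m\ge1$ and consider a sum of degenerate kernels
\begin{equation}
  \label{eq:F}
  F=\sum_{1\le|I|\le m}W_I .
\end{equation}
If $I\ne J$, some $a$ lies in exactly one of these two sets. Conditioning first
on $\mathcal{G}^a$, we see that
\begin{equation}
  \label{eq:orth}
  \excond{W_IW_J}{Z}=\ind{I=J}\,\excond{W_I^2}{Z}\ \ge\ 0 .
\end{equation}

\begin{definition}[Connected quadruples]
  An ordered quadruple $(I_1,\dots,I_4)$ of nonempty sets is connected if
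  joining $i$ to $j$ whenever $I_i\cap I_j\neq\emptyset$ produces a connected
  graph on $\{1,2,3,4\}$. For $F$ as in \eqref{eq:F}, let
  \begin{equation*}
    \M(F):=\sum_{(I,J,K,L)\text{ connected}}\bigl|\E[W_IW_JW_KW_L]\bigr| .
  \end{equation*}
\end{definition}

\section{Normal approximation}
\label{sec:normal}

\subsection{Stein's method by deletion}

Let $\Normal$ be a standard Gaussian random variable. The Wasserstein distance
$d_W(F,\Normal)$ is the supremum of $|\E[h(F)]-\E[h(\Normal)]|$ over the
$1$-Lipschitz functions $h$. For each such $h$, by \cite[Lemma~2.4]{CGS11},
Stein's equation
\begin{equation*}
  \varphi'(x)-x\varphi(x)=h(x)-\E[h(\Normal)]
\end{equation*}
has a bounded solution such that $|\varphi'|\le\sqrt{2/\pi}$ and $\varphi'$ is
$2$-Lipschitz.

\begin{lemma}
  \label{lem:stein}
  Let $(U_i,S_i)_i$ be a finite family of pairs of random variables in $L^3$ and
  let $F=\sum_iU_i$. If $\excond{U_i}{F-S_i}=0$ for every $i$, then
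  \begin{equation*}
    d_W(F,\Normal)\le\sqrt{\frac2\pi}\ \E\Bigl|1-\sum_iU_iS_i\Bigr|
    +\sum_i\E\bigl[|U_i|\,S_i^2\bigr].
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $\varphi$ be as above. Since $\E[U_i\,\varphi(F-S_i)]=0$,
  \begin{equation*}
    \E[h(F)]-\E[h(\Normal)]
    =\E[\varphi'(F)]-\sum_i\E\bigl[U_i\bigl(\varphi(F)-\varphi(F-S_i)\bigr)\bigr].
  \end{equation*}
  By Taylor's formula, $\varphi(F)-\varphi(F-S_i)$ differs from
  $\varphi'(F)S_i$ by at most $S_i^2$. It remains to use
  $|\varphi'|\le\sqrt{2/\pi}$.
\end{proof}

\subsection{The de Jong type bound}

\begin{theorem}
  \label{thm:main}
  Let $F$ be a sum \eqref{eq:F} of degenerate kernels in $L^4$, with
  $\E[F^2]=1$. Then
  \begin{equation*}
    d_W(F,\Normal)\le\sqrt{\frac2\pi}\ \E\bigl|\excond{F^2}{Z}-1\bigr|
    +\Bigl(\sqrt{\frac2\pi}+\sqrt m\Bigr)\,\M(F)^{1/2}.
  \end{equation*}
\end{theorem}

\begin{proof}
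  For $a\in A$, set
  \begin{equation*}
    U_a:=\sum_{I:\ \max I=a}W_I
    \quad\text{and}\quad
    S_a:=\sum_{J\ni a}W_J .
  \end{equation*}
  Then $F=\sum_aU_a$, the variable $F-S_a$ is $\mathcal{G}^a$-measurable and
  $\excond{U_a}{\mathcal{G}^a}=0$. Hence Lemma~\ref{lem:stein} applies.

  We start with its last term. By \eqref{eq:orth}, $\sum_a\E[U_a^2]=\E[F^2]=1$.
  Four sets with a common element form a connected quadruple, so
  \begin{equation*}
    \sum_a\E[S_a^4]=\sum_{I,J,K,L}|I\cap J\cap K\cap L|\ \E[W_IW_JW_KW_L]\le m\,\M(F).
  \end{equation*}
  Thus $\sum_a\E[|U_a|S_a^2]\le\sqrt{m\,\M(F)}$ by the Cauchy--Schwarz
  inequality.

  The first term involves
  \begin{equation*}
    T:=\sum_aU_aS_a=\sum_{(I,J):\ \max I\in J}W_IW_J .
  \end{equation*}
  By \eqref{eq:orth}, $\excond{T}{Z}=\excond{F^2}{Z}$. Moreover,
  \begin{equation*}
    \var(T\mid Z)=\sum_{\max I\in J,\ \max K\in L}\cov(W_IW_J,\,W_KW_L\mid Z).
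  \end{equation*}
  If $I\cup J$ and $K\cup L$ are disjoint, the covariance is zero by conditional
  independence. Otherwise $(I,J,K,L)$ is connected, and the covariance is at
  most $\excond{W_IW_JW_KW_L}{Z}$ because the conditional means in
  \eqref{eq:orth} are nonnegative. Hence $\E[\var(T\mid Z)]\le\M(F)$, and
  \begin{equation*}
    \E|1-T|\le\E\bigl|1-\excond{T}{Z}\bigr|+\E\bigl[\var(T\mid Z)\bigr]^{1/2}
    \le\E\bigl|1-\excond{F^2}{Z}\bigr|+\M(F)^{1/2}. \qedhere
  \end{equation*}
\end{proof}

We now check that this contains \cite[Theorem~3.9]{DV26}. The kernels considered
there are
\begin{equation}
  \label{eq:product}
  W_I=c_I\prod_{\alpha\in I}Y_\alpha ,
\end{equation}
where $c_I\in L^4$ is a function of $Z$, and $Y_\alpha$ is a function of
$(Z,X_\alpha)$ with $|Y_\alpha|\le1$ and $\excond{Y_\alpha}{Z}=0$. They are
degenerate, since $\excond{Y_a}{\mathcal{G}^a}=\excond{Y_a}{Z}=0$. Let
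$\mathcal{Q}$ be the set of connected quadruples in which no element lies in
exactly one of the four sets. Put $F_p:=\sum_{|I|=p}W_I$ and
\begin{equation*}
  \M^+(F):=\sum_{(I,J,K,L)\in\mathcal{Q}}
  \E\Bigl[\,|c_Ic_Jc_Kc_L|\prod_{\alpha\in I\cup J\cup K\cup L}\excond{Y_\alpha^2}{Z}\Bigr].
\end{equation*}

\begin{corollary}[Kernels of product form]
  \label{cor:product}
  Let $F$ be a sum \eqref{eq:F} of kernels of the form \eqref{eq:product}, with
  $\E[F^2]=1$. Then
  \begin{equation*}
    d_W(F,\Normal)\le\sqrt{\frac2\pi}\ \sum_{p=1}^m\var\bigl[\excond{F_p^2}{Z}\bigr]^{1/2}
    +\Bigl(\sqrt{\frac2\pi}+\sqrt m\Bigr)\,\M^+(F)^{1/2}.
  \end{equation*}
\end{corollary}

\begin{proof}
  If $k_\alpha$ is the number of sets among $I,J,K,L$ which contain $\alpha$,
  then
  \begin{equation*}
    \excond{W_IW_JW_KW_L}{Z}=c_Ic_Jc_Kc_L\prod_{\alpha\in I\cup J\cup K\cup L}\excond{Y_\alpha^{k_\alpha}}{Z}.
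  \end{equation*}
  A factor with $k_\alpha=1$ is zero, and a factor with $k_\alpha\ge2$ has
  modulus at most $\excond{Y_\alpha^2}{Z}$. Hence $\M(F)\le\M^+(F)$. Next, by
  \eqref{eq:orth},
  \begin{equation*}
    \excond{F^2}{Z}-1=\sum_{p=1}^m\bigl(\excond{F_p^2}{Z}-\E[F_p^2]\bigr),
  \end{equation*}
  and the $L^1$ norm of each summand is at most its standard deviation.
\end{proof}

The statement in \cite{DV26} is the same inequality with
$2\pi^{-1/2}m^2(1+\log m)+2\sqrt2\,m^{5/2}$ in place of $\sqrt{2/\pi}+\sqrt m$.
That constant is larger for every $m\ge1$.

\section{Application to motif estimation}
\label{sec:appli}

\subsection{The layered model}

Fix a $3$-uniform hypergraph $G$ with $v$ vertices, none of them isolated, and
$e\ge1$ hyperedges. Throughout this section, $n\ge2v$, $p\in(0,1)$ and
$q\in(0,1]$. Both $p$ and $q$ may depend on $n$. The letter $C$ stands for
positive constants which depend on $G$ only.

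Let $Z$ be the edge set of the random graph $\mathbb{G}(n,q)$. Let
$(\xi_\alpha)$ be Bernoulli variables of parameter $p$, indexed by the triples of
$[n]$, independent of each other and of $Z$. In the model
$\mathbb{T}^{(3)}(n,q,p)$, a triple $\alpha$ is a hyperedge when $\xi_\alpha=1$
and its three pairs belong to $Z$. For a set $R$ of triples, let $R^{(2)}$ be its
shadow, that is, the set of pairs covered by a triple of $R$, and put
\begin{equation*}
  \xi_R:=\prod_{\alpha\in R}\xi_\alpha,\qquad
  \eta_R:=\ind{R^{(2)}\subset Z},\qquad
  w(R):=\E[\xi_R\eta_R]=p^{|R|}q^{|R^{(2)}|}.
\end{equation*}
A copy $H$ of $G$ is the image of its set of hyperedges under an injection
$V(G)\to[n]$. The number of copies which are present is
$N_G=\sum_H\xi_H\eta_H$. We study
\begin{equation*}
  \tilde N_G:=\frac{N_G-\excond{N_G}{Z}}{\sigma}=\frac1\sigma\sum_HU_H,
  \qquad U_H:=\eta_H(\xi_H-p^{e}),
\end{equation*}
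where $\sigma^2$ is the variance of $\sum_HU_H$. We let all sums over copies run
over the injections. This multiplies $N_G$ and $\sigma$ by the number of
automorphisms of $G$ and leaves $\tilde N_G$ unchanged.

For $\Lambda\subset V(G)$, let $e(\Lambda)$ and $e^{(2)}(\Lambda)$ count the
hyperedges of $G$ and the pairs of its shadow which lie inside $\Lambda$. Write
$e^{(2)}:=e^{(2)}(V(G))$, $\mu:=n^{v}p^{e}q^{e^{(2)}}$ and, as in \cite{DV26},
\begin{equation*}
  \Phi:=\min_{\Lambda:\ e(\Lambda)\ge1}n^{|\Lambda|}p^{e(\Lambda)}q^{e^{(2)}(\Lambda)},
  \qquad
  \Xi:=\min_{\Lambda:\ e^{(2)}(\Lambda)\ge1}n^{|\Lambda|}q^{e^{(2)}(\Lambda)} .
\end{equation*}
For two sets of triples, we write $R\sim R'$ if they share a triple, and
$R\approx R'$ if they share no triple but their shadows share a pair.

\subsection{The conditionally centred count}

\begin{lemma}
  \label{lem:moments}
  For all copies $H_1,\dots,H_4$ and $1\le k\le4$,
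  \begin{align}
    \E[U_{H_1}U_{H_2}]&=\bigl(1-p^{|H_1\cap H_2|}\bigr)\,w(H_1\cup H_2),\label{eq:two}\\
    \E|U_{H_1}\cdots U_{H_k}|&\le C(1-p)\,w(H_1\cup\dots\cup H_k).\label{eq:many}
  \end{align}
\end{lemma}

\begin{proof}
  The $\eta$'s are independent of the $\xi$'s and give the required power of $q$.
  Thus \eqref{eq:two} follows from
  $\cov(\xi_{H_1},\xi_{H_2})=p^{|H_1\cup H_2|}-p^{2e}$. For \eqref{eq:many}, set
  $r:=|H_1\cup\dots\cup H_k|$ and $P:=\prod_{i\le k}|\xi_{H_i}-p^e|$. We need
  $\E[P]\le C(1-p)p^r$. If $p\le1/2$, we bound $P$ by
  $\prod_{i\le k}(\xi_{H_i}+p^e)$, which is a sum of $2^k$ terms of mean at most
  $p^r$. If $p>1/2$, then $p^r\ge2^{-4e}$ and
  $\E[P]\le\E|\xi_{H_1}-p^e|\le2e(1-p)$.
\end{proof}

The next lemma gathers the usual overlap counts for copies of a fixed pattern.
They correspond to \cite[Lemmas~4.1 and~4.2]{DV26} and we prove them in the same
way.

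\begin{lemma}
  \label{lem:counting}
  If $R$ is a union of at most three copies, then
  \begin{equation}
    \label{eq:extension}
    \sum_{H\sim R}w(R\cup H)\le C\,\frac{\mu}{\Phi}\,w(R)
    \quad\text{and}\quad
    \sum_{H\approx R}w(R\cup H)\le C\,\frac{\mu}{\Xi}\,w(R).
  \end{equation}
  Moreover, $\sum_Hw(H)\le\mu$ and $\sigma^2\ge C^{-1}(1-p)\mu^2/\Phi>0$.
\end{lemma}

\begin{proof}
  Sort the injections by the set $\Lambda$ of vertices which they send to
  vertices of $R$. A given $\Lambda$ occurs for at most $Cn^{v-|\Lambda|}$
  injections, and each of them satisfies
  \begin{equation*}
    w(R\cup H)\le w(R)\,p^{e-|H\cap R|}\,q^{e^{(2)}-e^{(2)}(\Lambda)} .
  \end{equation*}
  If $H\sim R$, then $1\le|H\cap R|\le e(\Lambda)$. If $H\approx R$, then
  $|H\cap R|=0$ and $e^{(2)}(\Lambda)\ge1$. This gives \eqref{eq:extension}.
  There are at most $n^v$ injections, hence $\sum_Hw(H)\le\mu$.

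  Finally, $\sigma^2$ is the sum of the nonnegative terms \eqref{eq:two}. Let
  $\Lambda$ attain the minimum $\Phi$, and keep only the pairs of injections
  which agree on $\Lambda$ and whose images are otherwise disjoint. As $n\ge2v$,
  there are at least $C^{-1}n^{2v-|\Lambda|}$ such pairs. The two copies then
  share exactly $e(\Lambda)\ge1$ triples and $e^{(2)}(\Lambda)$ shadow pairs.
  Thus each of these terms is at least
  $(1-p)\,p^{2e-e(\Lambda)}q^{2e^{(2)}-e^{(2)}(\Lambda)}$.
\end{proof}

We can now prove \cite[Theorem~4.3]{DV26}.

\begin{theorem}
  \label{thm:hypergraph}
  Let $G$ be a nonempty $3$-uniform hypergraph on $v$ vertices, none of them
  isolated. There is a constant $C$, depending only on $G$, such that for all
  $n\ge2v$, $p\in(0,1)$ and $q\in(0,1]$,
  \begin{equation*}
    d_W(\tilde N_G,\Normal)\le C\Biggl(\frac1{\sqrt{(1-p)\Phi}}+\sqrt{\frac{1-q}{\Xi}}\Biggr).
  \end{equation*}
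\end{theorem}

\begin{proof}
  Set $S_H:=\sum_{H'\sim H}U_{H'}$ and $T:=\sum_HU_HS_H$. The variable
  $\sigma\tilde N_G-S_H$ is a function of $Z$ and $(\xi_\alpha,\,\alpha\notin H)$,
  and $U_H$ is centred given these variables. Moreover, $\E[T]=\sigma^2$ by
  \eqref{eq:two}. Hence Lemma~\ref{lem:stein}, applied to the pairs
  $(U_H/\sigma,S_H/\sigma)$, gives
  \begin{equation}
    \label{eq:stein-hyper}
    d_W(\tilde N_G,\Normal)\le\frac{\var[T]^{1/2}}{\sigma^2}
    +\frac1{\sigma^3}\sum_H\E\bigl[|U_H|S_H^2\bigr].
  \end{equation}
  By \eqref{eq:many} and two applications of \eqref{eq:extension},
  \begin{equation}
    \label{eq:third}
    \sum_H\E\bigl[|U_H|S_H^2\bigr]
    \le C(1-p)\sum_{H_1}\ \sum_{H_2\sim H_1}\ \sum_{H_3\sim H_1}w(H_1\cup H_2\cup H_3)
    \le C(1-p)\frac{\mu^3}{\Phi^2}.
  \end{equation}

  Next, $\var[T]$ is the sum of
  $\gamma:=\cov(U_{H_1}U_{H_2},\,U_{H_3}U_{H_4})$ over $H_1\sim H_2$ and
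  $H_3\sim H_4$. Put $R:=H_1\cup H_2$ and $R':=H_3\cup H_4$. If $R\sim R'$, we
  drop the product of the means, which is nonnegative by \eqref{eq:two}, and
  \eqref{eq:many} gives
  \begin{equation*}
    \gamma\le C(1-p)\,w(R\cup R').
  \end{equation*}
  If $R\cap R'=\emptyset$, then $Z$, $(\xi_\alpha)_{\alpha\in R}$ and
  $(\xi_\alpha)_{\alpha\in R'}$ are independent, so that
  \begin{align*}
    \gamma&=\cov(\eta_R,\eta_{R'})\,\cov(\xi_{H_1},\xi_{H_2})\,\cov(\xi_{H_3},\xi_{H_4})\\
    &=\bigl(1-q^{|R^{(2)}\cap R'^{(2)}|}\bigr)\bigl(1-p^{|H_1\cap H_2|}\bigr)
    \bigl(1-p^{|H_3\cap H_4|}\bigr)\,w(R\cup R').
  \end{align*}
  This is zero unless $R\approx R'$, and it is at most
  $C(1-q)(1-p)^2\,w(R\cup R')$.

  Exchanging $H_3$ and $H_4$ if necessary, which costs a factor $2$, we may
  assume that $H_3\sim R$ when $R\sim R'$, and that $H_3\approx R$ when
  $R\approx R'$. In both cases $H_4\sim R\cup H_3$. We sum over $H_4$, $H_3$,
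  $H_2$ and $H_1$, in this order, with Lemma~\ref{lem:counting}, and obtain
  \begin{equation}
    \label{eq:varT}
    \var[T]\le C(1-p)\frac{\mu^4}{\Phi^3}+C(1-q)(1-p)^2\frac{\mu^4}{\Phi^2\,\Xi}.
  \end{equation}
  Inserting \eqref{eq:third}, \eqref{eq:varT} and
  $\sigma^2\ge C^{-1}(1-p)\mu^2/\Phi$ into \eqref{eq:stein-hyper} proves the
  theorem.
\end{proof}

\end{document}
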